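# AN INAPPROXIMABILITY THEOREM FOR PAIRS OF ORDERED POLYMATROIDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how far the greedy and integrality theorems for Ordered Polymatroids extend beyond chain orders and beyond monotone rank functions.

Unless NP ⊆ BPP, a largest common integer vector of two Ordered Polymatroids on the same finite order cannot be approximated in polynomial time within any constant factor below 2. This holds even for increasing rank functions, for which a greedy procedure attains the factor 2.

On chain orders with $w$ chains and without monotonicity, the best Greedy-Vector loses a worst-case factor of exactly $w$. The integrality gap of a pair is then at most $\sqrt w$, and this bound is attained whenever $w$ is a square.

*Mathematics Subject Classification.* 90C27, 68Q17.

*Key words and phrases.* Ordered Polymatroid, intersection theorem, greedy algorithm, hardness of approximation.

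## 1. INTRODUCTION AND NOTATIONS

In [11] Krüger studied the vertices of the *Ordered Polymatroid*

$$\mathbb P_+(f)=\{x\in\mathbb R_+^E:\ x(A^+)\le f(A)\text{ for all ideals }A\}. \tag{1}$$

Here $P=(E,\le)$ is a finite order, an ideal is a downward closed subset of $E$, and $A^+$ is the set of maximal elements of $A$. We write $x(S)=\sum_{e\in S}x_e$, and $\chi^S$ for the incidence vector of $S$. The ideal generated by $S$ is $I(S)$. The set of elements lying above or equal to some member of $S$ is $\uparrow S$.

Throughout, a *rank function* is a submodular function $f$ from the ideals to the non-negative integers with $f(\emptyset)=0$. It is called

- *monotone* if $A^+\subseteq B^+$ implies $f(A)\le f(B)$,
- *increasing* if $A\subseteq B$ implies $f(A)\le f(B)$.

Every increasing function is monotone. A *chain order* is a disjoint union of chains. In a *rooted forest*, no element has two upper neighbours.

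For monotone $f$ on a chain order, Krüger proved that the vertices of (1) are the Greedy-Vectors and are therefore integral. His proof builds on the algorithm of Faigle and Kern [4]. For a single increasing rank function, the greedy algorithm was later shown to work on every order (see [5, 12]).

The other integrality theorem quoted in [11] concerns pairs of rank functions. For weights $c\ge0$ it addresses the problem

$$\max\ c^Tx,\qquad x\in\mathbb P_+(f)\cap\mathbb P_+(g)\cap\mathbb Z^E. \tag{2}$$

Faigle and Kern [5] extended Edmonds' intersection theorem [3] to rooted forests, and Ando [1] reduced this case to ordinary submodular polyhedra by a linear map. Thus an integral optimum can be found in polynomial time when the condition $x\ge0$ is omitted. For monotone $f$ and $g$, the positive part of such an optimum is still feasible. Hence (2) is solvable exactly for monotone rank functions on rooted forests.

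We determine what is lost when either hypothesis is removed.

- **Arbitrary orders.** Unless NP ⊆ BPP, no polynomial algorithm approximates (2) within $2-\varepsilon$, even for increasing rank functions (Theorem 1). For these functions a greedy procedure attains the factor 2 (Lemma 2). So the problem passes from exact solvability on forests to one on which the greedy guarantee cannot be improved.
- **Chain orders without monotonicity.** With $w$ chains, Greedy-Vectors lose a worst-case factor of exactly $w$ (Theorem 2). The integrality gap of (2) is at most $\sqrt w$, which is sharp for square $w$ (Theorem 3).

We know of no earlier hardness result for (2). For $k$ ordinary matroids the approximation threshold is $(1/4+o(1))k$ unless NP ⊆ BPP [7], but the case $k=2$ is polynomial. Tardos' NP-hardness result [15] concerns supermatroids on two different orders, which is another model.

## 2. FEASIBILITY OF SUMS OF CHAINS

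A list $\mathcal F$ of subsets of $E$, with repetitions allowed, defines the *coverage function*

$$f_{\mathcal F}(A)=\#\{S\in\mathcal F: S\cap A\ne\emptyset\}.$$

This is an increasing rank function. Its integer vectors are described by the usual matching argument for Dilworth's theorem.

**Lemma 1.** *An integer vector $x$ lies in $\mathbb P_+(f_{\mathcal F})$ if and only if $x=\sum_{S\in\mathcal F}\chi^{C_S}$, where each $C_S$ is a possibly empty chain in $\uparrow S$.*

*Proof.* A chain $C_S$ meets $A^+$ at most once, and only if $S$ meets $A$. So every such sum is feasible.

Conversely, let $x$ be feasible and take $x_e$ copies of each element $e$. A *possible predecessor* of a copy of $e$ is a copy of some $d<e$, or a member $S$ of $\mathcal F$ with $e\in{\uparrow S}$.

Let $Y$ be a set of copies and $A$ the ideal generated by their elements. At most $x(A^+)\le f_{\mathcal F}(A)$ members of $Y$ are copies of elements of $A^+$. Every other member of $Y$ is a possible predecessor of a member of $Y$, and so is each of the $f_{\mathcal F}(A)$ sets that meet $A$. By Hall's theorem, all copies can be given distinct predecessors. Following predecessors splits the copies into chains, each leading down to its own member of $\mathcal F$. ◇

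Sums of chains also give an approximation algorithm. For $e\in E$ let $C_e$ be a chain of largest $c$-weight with least element $e$, and let $\bar c_e$ be its weight.

**CHAIN GREEDY:**

1. Start with $z=0$ and scan $E$ in order of non-increasing $\bar c_e$.
2. Raise each $z_e$ as far as the conditions $z(A)\le\min\{f(A),g(A)\}$, for all ideals $A$, allow.
3. Return $x=\sum_e z_e\chi^{C_e}$.

Each increase requires two submodular minimizations over a lattice of sets. The procedure is therefore polynomial when $f$ and $g$ are given by value oracles [14]. Its analysis adapts the classical one for two matroids [10].

**Lemma 2.** *For increasing rank functions $f,g$ on any order, CHAIN GREEDY returns a feasible solution of (2) with at least half the optimal value.*

*Proof.* The vector $x$ is integral, $x(A^+)\le z(A)$ for every ideal $A$, and $c^Tx=\bar c^Tz$. For $\xi>0$ put

$$E_\xi=\{e:\bar c_e\ge\xi\},\qquad S_\xi=\{e:\bar c_e-c_e<\xi\le\bar c_e\}.$$

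Since $d<e$ implies $\bar c_e\le\bar c_d-c_d$, the set $S_\xi$ is an antichain.

Let $z'$ be the current vector just after $E_\xi$ has been scanned. By submodularity there is a largest ideal $A_f$ with $z'(A_f)=f(A_f)$. Define $A_g$ in the same way. Then $E_\xi\subseteq A_f\cup A_g$, because no scanned coordinate can be raised. Every feasible solution $y$ of (2) satisfies

$$y(S_\xi\cap A_f)\le f(I(S_\xi\cap A_f))\le f(A_f)=z'(A_f)\le z(E_\xi),$$

and likewise for $g$. Hence $y(S_\xi)\le2z(E_\xi)$. Integration over $\xi$ gives $c^Ty\le2\bar c^Tz$. ◇

## 3. MAIN RESULT

We first fix the problem from which we reduce. A *game* has disjoint sets $U,V$ of variables, a set $\Sigma$ of $q$ labels, and constraints $(u_j,v_j,R_j)$ for $j\in[N]=\{1,\dots,N\}$. Here $u_j\in U$, $v_j\in V$ and $R_j\subseteq\Sigma^2$. In each $R_j$, a label occurs at most twice as a first coordinate and at most twice as a second coordinate.

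A labeling of the variables satisfies constraint $j$ if the labels of $u_j$ and $v_j$ form a pair in $R_j$. The *value* of the game is the largest fraction of constraints satisfied by one labeling.

**2-to-2 Games Theorem** ([2, 9]; see [8] for all contributions to the proof). *For every $\eta>0$ there is $q$ such that it is NP-hard to distinguish games with $q$ labels and value at least $1-\eta$ from those with value at most $\eta$.*

The bipartite form used here is contained in the 2-to-1 version of that theorem. Weights on constraints are removed by rounding and repetition.

**Theorem 1.** *Let $0<\varepsilon<1$. Unless NP ⊆ BPP, no deterministic or randomized polynomial algorithm approximates (2) within the factor $2-\varepsilon$. This holds even if all weights are 1, the functions $f,g$ are coverage functions given by their lists, and every chain of $P$ has $O(1/\varepsilon)$ elements.*

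*Proof.* We place the constraints of a game at the crossings of red and blue lines. A good labeling lets each line collect almost all its crossings. If the value of the game is small, we show that a chain can essentially collect another crossing only by giving up one element of a final reward.

Fix an integer $m>6/\varepsilon$ and put

$$\ell=4^m,\qquad\theta=\frac1{2m\ell}.$$

Choose $0<\eta\le1/m$ so small that $\delta=3(m\ell)^2\eta/\theta^2$ satisfies

$$9\cdot2^{4m\ell+2}\,\delta^{\theta^2}\le\tfrac12. \tag{3}$$

Take $q$ from the 2-to-2 Games Theorem. Then choose an integer $M\ge2\ell$ with

$$\Big(\frac{3qM}{2\ell}\Big)^{2\ell/M}\le2. \tag{4}$$

All these constants depend only on $\varepsilon$.

**Step 1: Lines, crossings and tracks.** One graph *covers* another if it has a homomorphism onto it that is bijective on the edges at each vertex. Passing to a cover does not decrease the girth.

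Fix a finite cover $D$ of $K_{m,m}$ with girth greater than $M$. Such a cover exists by a standard construction. Given a graph with edge set $F$, take vertices $(y,\zeta)$ with $\zeta\in\mathbb Z_2^F$, and join $(y,\zeta)$ to $(z,\zeta+\chi^{\{yz\}})$ for every edge $yz$. A cycle in this cover projects to a closed walk that contains a cycle and uses every edge an even number of times. So the girth at least doubles, and we can iterate.

Every left vertex of $D$ inherits a *row* in $[m]$ from $K_{m,m}$, and every right vertex inherits a *column*. Let $T$ be the common number of vertices in a row or column.

Now let a game be given. The *red lines* are the pairs $(y,i)$, where $y$ is a left vertex of $D$ and $i\in[N]$. Such a line has the row of $y$ and the variable $u_i$. The *blue lines* are the pairs $(z,i)$ with $z$ a right vertex. They have the column of $z$ and the variable $v_i$.

For every edge $yz$ of $D$, choose permutations $\sigma_{yz},\tau_{yz}$ of $[N]$ independently and uniformly subject to

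$$u_{\sigma_{yz}(j)}=u_j,\qquad v_{\tau_{yz}(j)}=v_j\qquad(j\in[N]).$$

The *crossing* $(yz,j)$ joins the red line $(y,\sigma_{yz}(j))$ to the blue line $(z,\tau_{yz}(j))$. It has the row of $y$ and the column of $z$.

Lines and crossings are the vertices and edges of a graph $G_0$. This graph covers $D$, so its girth exceeds $M$. A red line has one crossing in each column, and a blue line has one in each row. The number of lines in a row or column, and the total number of crossings, are

$$L=TN,\qquad\nu=m^2L.$$

A *track* is a line together with a label. Over each crossing $\kappa=(yz,j)$ we create a *grid element* $(\kappa,\alpha,\beta)$ for every $(\alpha,\beta)\in R_j$. It joins the track with label $\alpha$ on the red line of $\kappa$ to the track with label $\beta$ on its blue line.

Tracks and grid elements are the vertices and edges of a graph $G$. It has $2mLq\le q\nu$ vertices and maximum degree at most $2m$.

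**Step 2: The order and the rank functions.** The set $E$ consists of the grid elements and two chains $r_2<\dots<r_m$ and $s_2<\dots<s_m$. The order is generated by these chains and the following relations.

- On a red track, an element lies below those with a larger column.
- On a blue track, an element lies below those with a larger row.
- A grid element in row $a<m$ lies below $r_{a+1}$.
- A grid element in column $b<m$ lies below $s_{b+1}$.

Give a grid element in row $a$ and column $b$ the level $a+b$, and give $r_a$ and $s_a$ the level $a+m$. Levels increase along all generating relations. So we obtain an order whose chains have at most $2m-1$ elements. The following facts are immediate, as are their counterparts for columns.

(O1) Rows do not decrease along a chain of grid elements. Two distinct comparable grid elements in the same row lie on the same red track, over different crossings.

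(O2) A grid element comparable with $r_a$ has row less than $a$.

For every red line, the list $\mathcal F$ contains the set of all grid elements on its tracks. If the line has row $a<m$, we add $r_{a+1}$ to this set. The list also contains $mL$ copies of $\{s_2\}$. The list $\mathcal G$ is defined symmetrically from the blue lines, with $mL$ copies of $\{r_2\}$. Put $f=f_{\mathcal F}$ and $g=f_{\mathcal G}$, and give all elements weight 1.

**Step 3: Games of large value.** Suppose a labeling satisfies at least $(1-\eta)N$ constraints. Let $X$ consist of the grid elements whose two labels agree with it. Then $|X|\ge(1-\eta)\nu$. Put

$$x=\chi^X+\sum_{a=2}^m(a-1)L\,\chi^{\{r_a,s_a\}}.$$

For each red line in row $a$, take the chain formed by its elements in $X$ and by $r_{a+1},\dots,r_m$. These chains account for $x$ outside $\{s_2,\dots,s_m\}$. The rest of $x$ is a sum of $(m-1)L$ chains in $\uparrow\{s_2\}$. Lemma 1 gives $x\in\mathbb P_+(f)$, and by symmetry $x\in\mathbb P_+(g)$. Moreover,

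$$x(E)\ge(1-\eta)m^2L+m(m-1)L\ge m(2m-2)L. \tag{5}$$

**Step 4: An upper bound for integer solutions.** Let $x$ be any feasible solution of (2).

The grid elements over a crossing $\kappa$ form an antichain. Every element of the ideal $A$ they generate lies over a crossing reached from $\kappa$ in at most $2m-2$ steps, each step going to the previous crossing of a red or a blue line. There are fewer than $4^m$ such crossings, and each lies on one red line. Hence $f(A)\le\ell$, which gives

$$x(\{\text{grid elements over }\kappa\})\le\ell. \tag{6}$$

A *choice* assigns to every track one of the $m$ crossings of its line. The track then *claims* its grid elements over that crossing. We show that every choice satisfies

$$x(E)\le m(m+1)L+x(\{\text{unclaimed grid elements}\}). \tag{7}$$

Let $E_{\rm red}$ consist of $r_2,\dots,r_m$ and the elements claimed by red tracks. For this count, give $r_a$ the row $a$. Decompose $x$ into chains by Lemma 1, applied to $\mathcal F$.

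The chains belonging to copies of $\{s_2\}$ avoid $E_{\rm red}$. Let $C$ be the chain belonging to a red line in row $a$. The elements of $C\cap E_{\rm red}$ have rows at least $a$. These rows are distinct by (O1) and (O2), since a track claims elements over only one crossing. Therefore $|C\cap E_{\rm red}|\le m-a+1$.

Summing over the red lines gives $x(E_{\rm red})\le m(m+1)L/2$. Adding the corresponding bound for $\mathcal G$ proves (7).

**Step 5: A large solution yields a witness.** For a set $H$ of crossings, let $G-H$ be $G$ without the edges over $H$. A *witness* is a set $H$ of crossings together with a set $W$ of tracks such that:

(W1) $W$ contains at most $m\ell$ tracks of each line.

(W2) Every component of the subgraph of $G-H$ induced by $W$ has more than $M$ vertices.

(W3) At least $\theta^2\nu$ crossings in $H$ carry a grid element with both tracks in $W$.

We prove that a witness exists whenever some feasible solution satisfies

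$$x(E)>m(m+2)L. \tag{8}$$

Let $X$ be the set of grid elements $e$ with $x_e>0$. Note that $2\theta\nu\ell=mL$. By (6), (7) and (8), every choice leaves unclaimed elements of $X$ over more than $2\theta\nu$ crossings.

An *$H$-walk* is a walk in $G-H$ that uses only edges of $X$ and whose consecutive edges lie over different crossings. If its length is at most $M$, then its image in $G_0$ is a path, because the girth of $G_0$ exceeds $M$. Call a crossing $\kappa$ *critical for $H$* if it carries an element of $X$ both of whose tracks start an $(H\cup\{\kappa\})$-walk of length $M$.

Given $H$, let $h(t)$ be the largest length, not exceeding $M$, of an $H$-walk starting at the track $t$. Select such a walk and let $t$ choose its first crossing. If $h(t)=0$, the choice is arbitrary.

Suppose that $e\in X$ is unclaimed, lies over $\kappa\notin H$, and joins $t$ to $t'$. Then $h(t),h(t')\ge1$, and neither selected walk begins over $\kappa$. Putting $e$ in front of either walk shows that

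$$h(t')\ge\min\{h(t)+1,M\},\qquad h(t)\ge\min\{h(t')+1,M\}.$$

Hence $h(t)=h(t')=M$. The images of the two selected walks are paths that start at an end of $\kappa$ and do not begin with $\kappa$. They therefore avoid $\kappa$, so $\kappa$ is critical. Consequently, every $H$ satisfies

$$|H|+\#\{\text{crossings critical for }H\}>2\theta\nu.$$

Now put each crossing into $H$ independently with probability $\theta$. The expected number of critical crossings exceeds $\theta\nu$. Whether $\kappa$ is critical does not depend on whether $\kappa\in H$. So some $H$ contains at least $\theta^2\nu$ crossings that are critical for it.

Fix this $H$ and consider the graph formed by the edges of $X$ in $G-H$. Let $W$ be the set of tracks in its components with more than $M$ vertices. Then (W2) holds, and the critical crossings in $H$ give (W3). Every track in $W$ meets an element of $X$, so (W1) follows from (6).

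**Step 6: Games of small value rarely have a witness.** Suppose the game has value at most $\eta$. Fix $H$, and condition on the values $\sigma_{yz}(j)$ and $\tau_{yz}(j)$ for all crossings $(yz,j)\notin H$. This determines $G-H$, and hence the family of sets $W$ satisfying (W1) and (W2).

We first count these sets. By (W1), $|W|\le2\ell\nu$. Select one root in each component. By (W2), this selects at most $2\ell\nu/M$ out of at most $q\nu$ tracks. The inequality $\sum_{i\le k}\binom ni\le(3n/k)^k$, valid for real $0<k\le n$, together with (4), shows that there are at most $2^\nu$ possible sets of roots.

A search from the roots recovers $W$ if it is told, at each track visited, which of the at most $2m$ neighbours belong to $W$. The number of sets $W$ is thus at most

$$2^\nu\,(2^{2m})^{2\ell\nu}=2^{(4m\ell+1)\nu}. \tag{9}$$

The constant in this exponent does not depend on $q$.

Fix one such $W$. We bound the conditional probability of (W3). For an edge $yz$ of $D$, call a line $(y,i)$ or $(z,i)$ *free at $yz$* if no crossing $(yz,j)\notin H$ uses it. If $d$ crossings of $H$ over $yz$ involve a given variable, then they receive the $d$ free lines of that variable by a uniform bijection. These bijections are mutually independent.

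Compare this with a second experiment. In it, each crossing $(yz,j)\in H$ independently picks a uniform free line of $u_j$ and a uniform free line of $v_j$ at $yz$. Since $d^d/d!\le3^d$, an event is at most $3^{2|H|}\le9^\nu$ times as likely in the original experiment as in the second.

Say that $\kappa=(yz,j)\in H$ *succeeds* if its two lines have tracks in $W$ whose labels form a pair in $R_j$. In the second experiment these events are independent. Denote their probabilities by $p_\kappa$.

For fixed $yz$, label the variables independently as follows. Pick a uniform line of the variable that is free at $yz$, and take the label of a uniform track of that line in $W$. If there is no such line or track, take any label. By (W1), constraint $j$ is satisfied with probability at least $p_\kappa/(m\ell)^2$ whenever $\kappa=(yz,j)\in H$. No labeling satisfies more than $\eta N$ constraints. Summing over the $\nu/N$ edges of $D$ gives

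$$\mu:=\sum_{\kappa\in H}p_\kappa\le(m\ell)^2\eta\nu.$$

In the second experiment, the probability of at least $k=\lceil\theta^2\nu\rceil$ successes is therefore at most

$$\frac{\mu^k}{k!}\le\Big(\frac{3\mu}k\Big)^k\le\delta^{\theta^2\nu},$$

where we used $\delta<1$.

We now return to the original experiment and sum over the sets counted in (9) and the $2^\nu$ sets $H$. By (3), a witness exists with probability at most

$$2^\nu\cdot2^{(4m\ell+1)\nu}\cdot9^\nu\cdot\delta^{\theta^2\nu}\le2^{-\nu}.$$

**Step 7: Conclusion.** The graph $D$ has constant size, so the instance can be sampled in polynomial time, up to a negligible error in drawing the permutations.

If the game has value at least $1-\eta$, the optimum of (2) is at least $m(2m-2)L$ by (5). If it has value at most $\eta$, Steps 5 and 6 show that the optimum is at most $m(m+2)L$ with probability at least $1-2^{-\nu}$. Since

$$\frac{2m-2}{m+2}=2-\frac6{m+2}>2-\varepsilon,$$

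an approximation within $2-\varepsilon$ would distinguish the two cases in randomized polynomial time. ◇

Random sparsification of constraints goes back to Trevisan [16]. Lee and Manurangsi [13] obtain sharp constants from it by starting with a much larger gap, as we do. Their union bound runs over all labelings and uses soundness that is polynomially small in $q$. Here a solution may use several labels of one line, and $q$ may be arbitrarily large compared with $1/\eta$. Steps 5 and 6 handle both difficulties by paying for only one freely chosen label in each large component.

Theorem 1 and Lemma 2 together give the exact threshold.

**Corollary 1.** *Unless NP ⊆ BPP, the best constant approximation factor attainable in polynomial time for (2), with increasing rank functions on arbitrary orders, is 2.*

## 4. CHAIN ORDERS WITHOUT MONOTONICITY

We now keep the chain orders of [11] and remove the other hypothesis. The formula of PRIMAL GREEDY in [11] may then produce infeasible vectors, so we use its feasible version.

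Choose a linear extension of a suborder. Starting from zero, raise its coordinates one after another as far as $\mathbb P_+(f)$ allows. We again call the result a *Greedy-Vector*. For monotone $f$ this agrees with [11], because each step of PRIMAL GREEDY is feasible and makes a constraint containing the new coordinate tight.

**Theorem 2.** *For every rank function $f$ on a chain order with $w$ chains and every $c\ge0$, some Greedy-Vector has at least $1/w$ times the maximum of $c^Tx$ over $\mathbb P_+(f)$. For no $w$ can $1/w$ be replaced by a larger constant.*

*Proof.* Each constraint contains at most one element of a given chain. The Greedy-Vector of that chain therefore maximizes all its coordinates simultaneously. The best of the $w$ chains gives the first assertion.

For the second, take integers $n,K\ge2$ and let $E=[n+w]$. The chains are the residue classes modulo $w$ in their natural order. Below, $\min$ refers to the order of the integers. Put $\rho_i=K^{n-i}$ for all integers $i\le n$, and $\rho_i=0$ for $i>n$. Let $\gamma(A)$ be the least positive integer outside $A$, and define

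$$f(\emptyset)=0,\qquad f(A)=\rho_{\gamma(A)-w}\quad(A\ne\emptyset).$$

We have $\gamma(A\cap B)=\min\{\gamma(A),\gamma(B)\}$ and $\gamma(A\cup B)\ge\max\{\gamma(A),\gamma(B)\}$. Since $\rho$ is non-increasing, $A\mapsto\rho_{\gamma(A)-w}$ is submodular. Lowering its value at $\emptyset$ preserves this property, so $f$ is a rank function.

The polytope $\mathbb P_+(f)$ is given by $x\ge0$ and

$$x(S)\le\rho_{\min S}\qquad\text{for all non-empty antichains }S. \tag{10}$$

Indeed, $\gamma(A)\le\min A^++w$ for $A\ne\emptyset$, so (10) implies the constraints in (1). Conversely, add to $S$ the top elements of all chains it misses. The ideal $A$ generated in this way satisfies $S\subseteq A^+$ and $f(A)=\rho_{\min A^+}=\rho_{\min S}$.

Let $c_i=1/\rho_i$ for $i\le n$, and $c_i=0$ otherwise. The vector with coordinates $(1-1/K)\rho_i$ satisfies (10) and has value $(1-1/K)n$.

Now let $x$ be a Greedy-Vector. Number the chains meeting its support $C_1,C_2,\dots$ in the order in which they first receive a positive coordinate. Let $i_h$ be the first such element of $C_h$. It is the least element of the support in $C_h$.

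Immediately after $i_h$ is raised, (10) is tight for some antichain $S$ containing $i_h$. Deleting elements with zero coordinate keeps it tight, so we may assume $S\subseteq C_1\cup\dots\cup C_h$. If $j>i_h$ lies in any other chain, then $S\cup\{j\}$ is an antichain with the same minimum. Hence $x_j$ remains zero.

It follows that the support in $C_h$ lies in the interval $[i_h,i_{h-1})$, where $i_0=n+1$. These intervals are disjoint, so the support has at most $n/w+w$ elements. Each contributes at most 1 to $c^Tx$. Finally,

$$\frac{n/w+w}{(1-1/K)n}\longrightarrow\frac1w\qquad(n,K\to\infty).\qquad ◇$$

The last theorem shows that, once $x\ge0$ is imposed, the intersection theorem also needs monotonicity.

**Theorem 3.** *Consider (2) for rank functions, not necessarily monotone, on a chain order with $w$ chains.*

*(a) The optimum of the linear relaxation is at most $\sqrt w$ times the integer optimum.*

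*(b) For every square $w$ this ratio is attained, with chains of two elements.*

*(c) If $w$ is part of the input, approximation within any constant factor is NP-hard, even with chains of two elements.*

*Proof.* (a) The intersection of $\mathbb P_+(f)$ with an integral box is integral. This follows from the connection with submodular flows [6], and we recall a short argument.

The unimodular substitution $x_e=z(I(\{e\}))$ turns $x(A^+)$ into $z(A)$. At a vertex the tight ideals form a lattice, so their equations are spanned by those of a chain of ideals. The remaining tight constraints belong to the laminar family of sets $I(\{e\})$. The incidence matrix of a union of two laminar families is totally unimodular [3, 14], so the vertex is integral.

Let $x$ be optimal for the relaxation, and let OPT be the integer optimum. Write $x_e=k_e+t_e$ with $k_e=\lfloor x_e\rfloor$. By the preceding fact there are independent random integer vectors $Y\in\mathbb P_+(f)$ and $Z\in\mathbb P_+(g)$, each with mean $x$ and lying between $\lfloor x\rfloor$ and $\lceil x\rceil$. Their coordinatewise minimum is feasible for (2). So is the restriction of $\lceil x\rceil$ to any one chain. Therefore

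$$\mathrm{OPT}\ge\sum_ec_e(k_e+t_e^2),\qquad w\cdot\mathrm{OPT}\ge\sum_ec_e\lceil x_e\rceil.$$

We have $(k_e+t_e^2)\lceil x_e\rceil\ge x_e^2$. This is an equality for $t_e=0$, and otherwise the difference is $k_e(1-t_e)^2$. The Cauchy–Schwarz inequality now gives $w\cdot\mathrm{OPT}^2\ge(c^Tx)^2$.

(b) Given a set $E_0$, form a chain $e<e'$ for every $e\in E_0$, and put $c=\chi^{E_0}$. An auxiliary strict order $\prec$ on $E_0$ defines

$$f_\prec(A)=\min\{1,|A|\}+\#\{(d,e):d\prec e,\ e\in A,\ d'\notin A\}.$$

The second term is a directed cut function, so $f_\prec$ is a rank function. The primed coordinates have weight zero and may be set to zero. We claim that such a vector $x\ge0$ is feasible if and only if $x(S)\le1$ for all $\prec$-antichains $S$.

For necessity, add to a non-empty $\prec$-antichain $S$ both $d$ and $d'$ whenever $d\prec e$ for some $e\in S$. The resulting ideal $A$ has $S\subseteq A^+$ and $f_\prec(A)=1$.

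For sufficiency, let $A$ be a non-empty ideal. The $\prec$-minimal elements of $A^+\cap E_0$ contribute at most 1 to $x(A^+)$. Every other element $e$ of this set contributes at most 1 and occurs in a counted pair $(d,e)$. This proves the claim. In particular, the feasible integer vectors supported on $E_0$ are the incidence vectors of $\prec$-chains.

Take $E_0=[k]^2$, so that $w=k^2$. Obtain $f$ from the chain order whose chains are the rows, and $g$ from the one whose chains are the columns. A common chain has at most one element. The vector equal to $1/k$ on $E_0$ is feasible for the relaxation and has value $k=\sqrt w$.

(c) Given a game, let $E_0$ consist of the triples $(j,\alpha,\beta)$ with $(\alpha,\beta)\in R_j$. Order $U$ linearly. Put $(j,\alpha,\beta)\prec_1(j',\alpha',\beta')$ if $u_j$ precedes $u_{j'}$, or if $u_j=u_{j'}$, $\alpha=\alpha'$ and $j<j'$. Define $\prec_2$ in the same way from $V$ and the second labels.

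A common chain of these two orders is exactly a set of triples with distinct constraints and consistent labels. For $f=f_{\prec_1}$ and $g=f_{\prec_2}$, the optimum of (2) is therefore $N$ times the value of the game. The 2-to-2 Games Theorem completes the proof. ◇

## REFERENCES

[1] K. Ando. Möbius functions on rooted forests and Faigle–Kern's dual greedy polyhedra. *IEICE Transactions on Fundamentals*, E86-A, 2003.

[2] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *Proceedings of STOC*, 2018.

[3] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

[4] U. Faigle and W. Kern. Submodular linear programs on forests. *Mathematical Programming*, 72:195–206, 1996.

[5] U. Faigle and W. Kern. On the core of ordered submodular cost games. *Mathematical Programming*, 87:483–499, 2000.

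[6] S. Fujishige. A note on Faigle and Kern's dual greedy polyhedra. *Mathematical Programming*, 88:217–220, 2000.

[7] M. Hajiaghayi and D. Mittal. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. arXiv:2612.07662, 2026.

[8] S. Khot. On the proof of the 2-to-2 Games Conjecture. Expository article, 2019.

[9] S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 198:1–92, 2023.

[10] B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 2:65–74, 1978.

[11] U. Krüger. An extreme point theorem for ordered polymatroids on chain orders. Universität Halle.

[12] U. Krüger. Structural aspects of ordered polymatroids. *Discrete Applied Mathematics*, 99:125–148, 2000.

[13] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. In *Proceedings of ITCS*, 2024. arXiv:2309.04099.

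[14] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[15] É. Tardos. An intersection theorem for supermatroids. *Journal of Combinatorial Theory, Series B*, 50:150–159, 1990.

[16] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. In *Proceedings of STOC*, 2001.
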